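\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The worst case of the active-set algorithm for the group fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the active-set algorithm of Bleakley and Vert for the group fused Lasso, with uniform or default weights and with each restricted problem solved exactly. For $p$ profiles of length $n$ and a solution with $k$ change-points, its best case is $k$ rounds. We prove that it never takes more than $4nk$ rounds. For large $n$ this order is attained when $p\geq n$ and $k\geq 2$, and also when $p$ and $k$ are both at least a fixed positive power of $n$. The optimality checks alone then take of order $n^2pk$ operations, the cost of segmentation by dynamic programming. A number of profiles depending only on $\varepsilon$ can force $kn^{1-\varepsilon}$ rounds, provided $k\geq C_\varepsilon\log n$. With the default weights one profile always gives exactly $k$ rounds, whereas two profiles and two change-points can require at least a constant times $\sqrt n$.
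\end{abstract}

\section{Introduction}

Many data sets consist of $p$ profiles of length $n$ that are expected to jump at the same $k$ places. DNA copy-number profiles of a cohort of patients are a standard example. Dynamic programming finds the best least-squares segmentation in $O(n^2pk)$ operations, which is too slow for long profiles. To avoid the factor $n^2$, Bleakley and Vert \cite{BV} proposed a convex relaxation, the group fused Lasso, and an active-set algorithm that solves it. Each \emph{round} of this algorithm checks the optimality conditions in $\Theta(np)$ operations, adds the position that violates them most, solves the problem restricted to the active positions, and removes those whose jump has vanished. The cost given in \cite{BV} for the checks is $O(npk)$. It is explicitly a best case, in which every position added is a change-point of the solution. No worst-case bound is given.

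The same strategy is widely used for nonnegative least squares, the Lasso and the group Lasso \cite{LH,OPT,RF}. It terminates because no active set recurs, but this argument only gives an exponential bound. Analyses of greedy selection give bounds that grow with the required accuracy \cite{SSZ}. For orthogonal matching pursuit, which has no penalty and removes nothing, Zhang \cite{Zhang} obtained a bound that depends only on the sparsity and on restricted eigenvalues, and nearly matching examples are given in \cite{SGJN}. DeVore and Temlyakov \cite{DT} showed that a greedy method can be slow on a combination of only two dictionary elements. Exponential examples are known for the simplex method \cite{KM}, for Wolfe's algorithm with the minimum-norm insertion rule \cite{DHR}, and for the Lasso path \cite{MY}.

All of these examples are built by choosing the matrix of the problem. In the group fused Lasso the matrix is fixed by $n$, and only the data can be chosen. This restriction matters: for one profile, the weighted fused Lasso path has only $O(n^2)$ pieces \cite{BFR}. For several profiles the problem is known to be non-local \cite{FPAC}, and Newton-type solvers have been developed \cite{WSK}. We are not aware of an earlier worst-case analysis of the algorithm of \cite{BV}.

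In this paper we count its rounds, for both weighting schemes of \cite{BV}, assuming that the restricted problems are solved exactly. There are never more than $4nk$. We construct data on which, for large $n$, there are at least a constant times $nk$, when $p\geq n$ and $k\geq2$ or when $\min(p,k)\geq n^\varepsilon$. In these ranges the algorithm can be as slow as the dynamic program it was meant to replace. With a bounded number of profiles, depending on $\varepsilon$, we still obtain $kn^{1-\varepsilon}$ rounds once $k\geq C_\varepsilon\log n$. For the default weights and large $n$, the best case is guaranteed precisely when $p=1$ or $k\leq1$.

Section \ref{sec:notation} fixes notation and Section \ref{sec:formulation} recalls the estimator and the algorithm. The results are stated and discussed in Section \ref{sec:theory}. Their proofs are in Annexes A--E.

\section{Notation}\label{sec:notation}

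For integers $x\leq y$ we write $[x,y]=\{x,\ldots,y\}$. A \emph{position} is an element of $[1,n-1]$. The $i$-th row of a matrix $M$ is $M_{i,\bullet}$ and its $j$-th column is $M_{\bullet,j}$. The \emph{support} of a matrix is the set of indices of its nonzero rows. We use $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the Euclidean or Frobenius norm and inner product, and $e_1,\ldots,e_p$ for the canonical basis of $\RR^p$.

\section{Formulation}\label{sec:formulation}

\subsection{The group fused Lasso}

Given $Y\in\RR^{n\times p}$ and $\lambda>0$, the group fused Lasso solves
\begin{equation}\label{eq:gfl}
\min_{U\in\RR^{n\times p}}\ \frac12\|Y-U\|^2+\lambda\sum_{i=1}^{n-1}\frac{\|U_{i+1,\bullet}-U_{i,\bullet}\|}{d_i}\,.
\end{equation}
Two choices of weights are considered in \cite{BV}:
\[
d_i=1\quad\text{(uniform)},\qquad d_i=\sqrt{\frac{n}{i(n-i)}}\quad\text{(default)}.
\]
Our statements apply to both unless we say otherwise.

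Let $X$ be the $n\times(n-1)$ matrix with $X_{i,j}=d_j$ for $i>j$ and $X_{i,j}=0$ otherwise. Let $\bar X$ and $\bar Y$ be $X$ and $Y$ with centered columns. In terms of $\beta_{i,\bullet}=(U_{i+1,\bullet}-U_{i,\bullet})/d_i$, problem (\ref{eq:gfl}) amounts to minimizing
\begin{equation}\label{eq:f}
f(\beta)=\frac12\|\bar Y-\bar X\beta\|^2+\lambda\sum_i\|\beta_{i,\bullet}\|\,.
\end{equation}
The matrix $H=\bar X^\top\bar X$ is positive definite, so the minimizer $\beta^*$ is unique. Its support is the set of \emph{change-points of the solution}. Throughout, $k$ refers to these change-points, and no statistical model is assumed.

\subsection{The active-set algorithm}

For a set $\Acal$ of positions, let $\beta(\Acal)$ minimize $f$ among matrices with support in $\Acal$. With $S=S(\beta)=\bar X^\top(\bar Y-\bar X\beta)$, it is characterized by the conditions, for $i\in\Acal$,
\begin{equation}\label{eq:kkt}
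S_{i,\bullet}=\lambda\frac{\beta_{i,\bullet}}{\|\beta_{i,\bullet}\|}\ \text{ if }\beta_{i,\bullet}\neq0,\qquad \|S_{i,\bullet}\|\leq\lambda\ \text{ if }\beta_{i,\bullet}=0.
\end{equation}
Algorithm \ref{alg} below is Algorithm 1 of \cite{BV}, with the inner block coordinate descent run to its limit.

\begin{algorithm}[ht]
\caption{Active-set algorithm with exact restricted solves}\label{alg}
\begin{algorithmic}[1]
\STATE $\Acal\leftarrow\emptyset$, $\beta\leftarrow0$.
\WHILE{$\max_i\|S(\beta)_{i,\bullet}\|>\lambda$}
\STATE Choose a position $u$ that attains the maximum.
\STATE $\beta\leftarrow\beta(\Acal\cup\{u\})$.
\STATE $\Acal\leftarrow$ support of $\beta$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A round is one pass through the loop. We denote by $T(n,p,k)$ the largest number of rounds over all ways of breaking ties and all $Y\in\RR^{n\times p}$ and $\lambda>0$ whose solution has at most $k$ change-points. The examples behind our lower bounds work however ties are broken.

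\section{Theoretical analysis}\label{sec:theory}

\subsection{An upper bound for all data}

We begin with a bound that does not depend on the number of profiles, on $\lambda$, or on the sizes of the jumps.

\begin{theorem}\label{thm:upper}
For all $n$, $p$ and $k$ we have $T(n,p,k)\leq4nk$. More generally, let $\bar X$ in (\ref{eq:f}) be any matrix such that the diagonal entries of $H$ are at most $\gamma$ and its eigenvalues are at least $\mu>0$. If $\beta^*$ has $k$ nonzero rows, then Algorithm \ref{alg} stops after at most $4k\gamma/\mu$ rounds.
\end{theorem}

The proof is in Annex B. It starts from one-step inequalities of the kind used in \cite{SSZ}. The closest earlier statement is Zhang's bound for orthogonal matching pursuit \cite{Zhang}. That bound needs only restricted eigenvalues, but it has an additional logarithm of a condition number, and it does not treat a penalty or removals.

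\subsection{A single profile or a single change-point}

In two situations the best case of \cite{BV} is the only case.

\begin{theorem}\label{thm:best}
Suppose that the solution has exactly $k$ change-points. If $k\leq1$, or if $p=1$ and the weights are the default ones, then Algorithm \ref{alg} takes exactly $k$ rounds.
\end{theorem}

The proof, in Annex C, shows that for $p=1$ the algorithm performs a weighted form of Douglas--Peucker interpolation \cite{DP} on the cumulative sums of the unknown solution.

\subsection{Two change-points}

The guarantee is lost as soon as there are two profiles and two change-points.

\begin{theorem}\label{thm:two}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $p\geq2$,
\[
T(n,p,2)\geq c\sqrt{n\min(p,n)}\,.
\]
\end{theorem}

The proof is in Annex D. The two change-points are adjacent, and once the first has been found the second violates its optimality condition only slightly. In the spirit of \cite{DT}, we add many decoys that violate theirs by more. For $p\geq n$ the result matches the upper bound $8n$ up to a constant factor.

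\subsection{The case of multiple change-points}

There are only $n-1$ positions, so to approach $nk$ rounds the same positions must be added and removed many times. Our main result shows that this can happen.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$, and for every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon>0$, such that the following hold for all $k\in[2,n-1]$ once $n$ is sufficiently large (depending on $\varepsilon$ in parts 2 and 3).
\begin{enumerate}
\item If $p\geq n$, then $T(n,p,k)\geq c\,nk$.
\item If $p\geq n^\varepsilon$ and $k\geq n^\varepsilon$, then $T(n,p,k)\geq c_\varepsilon\,nk$.
\item If $p\geq C_\varepsilon$ and $k\geq C_\varepsilon\log n$, then $T(n,p,k)\geq k\,n^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

The proof is in Annex E. We make four comments.
\begin{itemize}
\item In parts 1 and 2, Theorem \ref{thm:upper} gives $T(n,p,k)=\Theta(nk)$. The worst-case cost of the optimality checks is therefore $\Theta(n^2pk)$. A faster solver for the restricted problems would not reduce it.
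\item Part 3 rules out every bound of the form $C(p)\,k\,n^{1-\varepsilon}$ valid for all $p$ with a fixed $\varepsilon>0$, whatever the function $C(p)$.
\item The data make the algorithm execute nested loops. Positions are arranged in blocks, and blocks in levels. Adding a position causes a block of the next level to violate its conditions, and the algorithm works through that block. Adding the following position then removes the whole block. Blocks at one level share the blocks of the next, so few positions produce many rounds.
\item In the examples for parts 2 and 3, removal is what makes the algorithm slow. If line 5 is replaced by $\Acal\leftarrow\Acal\cup\{u\}$, the same data are solved in at most $2k$ rounds.
\end{itemize}

\section{Conclusion}

With exact restricted solves, the active-set algorithm for the group fused Lasso takes between $k$ and $4nk$ rounds. One profile with the default weights always gives the lower end. The upper end is reached up to a constant factor in the ranges of Theorem \ref{thm:main}(1,2). The estimate $O(npk)$ of \cite{BV} therefore cannot be turned into a general guarantee.

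Our examples are adversarial. They use jumps of very different sizes, and their constants are far from practical, so they do not contradict the good timings reported in \cite{BV}. We have not bounded the work inside a round. The exact order of $T(n,p,k)$ for a given small $p\geq2$ also remains open: for instance, we only know that $T(n,2,2)$ lies between $c\sqrt n$ and $8n$.

\section*{Annex A: Lemmas on the design matrix}

Let $D=\mathrm{diag}(d_i)$. For a set $R$ of positions, put
\[
G^R_{i,j}=\frac{(\min(i,j)-x)(y-\max(i,j))}{y-x}
\]
if $i,j\in[x,y]$ for two consecutive elements $x<y$ of $R\cup\{0,n\}$, and $G^R_{i,j}=0$ otherwise. Write $G=G^\emptyset$.

\begin{lemma}\label{lem:design}
\begin{enumerate}
\item $H=DGD$.
\item Let $x<y$ be consecutive in $R\cup\{0,n\}$, and let $x=a_0<a_1<\dots<a_{m+1}=y$. The inverse of $(G^R_{a_s,a_t})_{s,t\in[1,m]}$ is tridiagonal, with diagonal entries $(a_s-a_{s-1})^{-1}+(a_{s+1}-a_s)^{-1}$ and off-diagonal entries $-(a_{s+1}-a_s)^{-1}$. If all gaps $a_{s+1}-a_s$ are at least $\ell$, the eigenvalues of $(G^R_{a_s,a_t})$ are at least $\ell/4$.
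\item After projection onto the orthogonal complement of the columns indexed by $R$, the columns of $\bar X$ have Gram matrix $DG^RD$.
\item If $h\notin R$ and $i\neq h$, then $0\leq d_iG^R_{i,h}<d_hG^R_{h,h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is Lemma 6 of \cite{BV}. The inverse in part 2 is given in the proof of Lemma 8 of \cite{BV}, applied to an interval of length $y-x$. Its absolute row sums are at most $4/\ell$, which gives the eigenvalue bound.

In part 3, the Gram matrix outside $R$ is a Schur complement of $H$. It is therefore the inverse of the corresponding principal submatrix of $H^{-1}$. Part 2 identifies this inverse block by block.

For part 4, if $i<h$ then $G^R_{i,h}/G^R_{h,h}\leq i/h$, and $i\,d_i$ is strictly increasing for both choices of weights. The case $i>h$ is symmetric.
\end{proof}

Our examples are designed as nonnegative quadratic programs. Let $K$ be a positive definite matrix and $c$ a vector, both indexed by a finite set $J$. For $A\subset J$, let $b(A)$ minimize $\frac12b^\top Kb-c^\top b$ over $b\geq0$ with support in $A$. We call
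\[
z(A)=c-Kb(A)
\]
the vector of \emph{violations}. The minimizer is characterized by $z_a(A)\leq0$ for $a\in A$, with equality when $b_a(A)>0$.

A \emph{layout} consists of pairwise disjoint sets of positions $J,R_1,\ldots,R_p$ and a unit vector $v_a\in\RR^p$ for each $a\in J$. We call the elements of $R_r$ the \emph{anchors} of profile $r$, and write $R=\bigcup_rR_r$. The matrix of the layout is
\begin{equation}\label{eq:layout}
K_{a,a'}=d_ad_{a'}\sum_{r=1}^pG^{R_r}_{a,a'}\,v_{a,r}\,v_{a',r}\,,\qquad a,a'\in J.
\end{equation}

\begin{lemma}\label{lem:reduction}
The matrix (\ref{eq:layout}) is positive definite. For every $c\in\RR^J$ there is $Y\in\RR^{n\times p}$ with the following properties for $\lambda=1$. The first $|R|$ rounds of Algorithm \ref{alg} add the anchors and remove nothing. Moreover, for every $A\subset J$, the matrices $\beta=\beta(R\cup A)$ and $S=S(\beta)$ satisfy:
\begin{enumerate}
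\item[(a)] $\beta_{i,\bullet}\neq0$ if $i\in R$, or if $i\in A$ and $b_i(A)>0$;
\item[(b)] $\|S_{i,\bullet}\|<1$ if $i\notin R\cup J$;
\item[(c)] every strict inequality among the numbers $0$ and $z_a(A)$, $a\in J$, also holds among the corresponding numbers $0$ and $\|S_{a,\bullet}\|-1$. In particular, $z_a(A)<0$ implies $\beta_{a,\bullet}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $I=R\cup J$, and $v_i=e_r$ for $i\in R_r$. The matrices $\bar X_{\bullet,i}v_i^\top$, $i\in I$, are linearly independent, with Gram matrix $K^0_{i,j}=H_{i,j}\ip{v_i,v_j}$. List the anchors as $h_1,\ldots,h_N$. Let $K^t$ be the Schur complement obtained from $K^0$ by eliminating $h_1,\ldots,h_t$. Projecting away anchors acts on each of the $p$ columns separately. Hence, by Lemma \ref{lem:design}(3), $K^t$ is given by (\ref{eq:layout}) with $R_r\cap\{h_1,\ldots,h_t\}$ in place of $R_r$. In particular $K^N=K$ is positive definite.

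\emph{Step 1: inserting the anchors.} Set $c^N=c$. Given $c^t$, write $h=h_t$ and $\tilde K=K^{t-1}$, and define
\[
c^{t-1}=(c^t,0)+B\,\tilde K_{\bullet,h}\,,
\]
where the zero is in coordinate $h$ and $B>0$ is to be chosen. Up to a constant, the objective for $(\tilde K,c^{t-1})$ at $(b,b_h)$ equals
\[
\frac12b^\top K^tb-(c^t)^\top b+\frac{\tilde K_{h,h}}2\Big(b_h+\sum_{i\neq h}\frac{\tilde K_{h,i}}{\tilde K_{h,h}}b_i-B\Big)^2 .
\]
Take $B$ large. Then for each of the finitely many sets $A'\not\ni h$, the minimizer on $A'\cup\{h\}$ has $b_h>0$ and makes the last square vanish. Its other coefficients and violations are those of $(K^t,c^t)$ on $A'$. Also $\tilde K_{i,h}<\tilde K_{h,h}$ for $i\neq h$, by Lemma \ref{lem:design}(4). So for large $B$ the largest violation on the empty set is positive and is attained only at $h$.

Doing this for $t=N,\ldots,1$ gives a program $(K^0,c^0)$ with two properties. On $\{h_1,\ldots,h_t\}$ with $t<N$, all $t$ coefficients are positive, and the largest violation is positive and attained only at $h_{t+1}$. On $R\cup A$, the anchors have positive coefficients, and the coefficients and violations on $J$ are $b(A)$ and $z(A)$.

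\emph{Step 2: choosing the data.} For $\zeta>0$, let $C$ have rows $(1+\zeta c^0_i)v_i^\top$ for $i\in I$ and zero rows elsewhere. Take $Y=\bar XH^{-1}C$, so that $\bar X^\top\bar Y=C$. If $\xi$ has support in $A'\subset I$, then
\[
\frac{f(\zeta\xi)-f(0)}{\zeta^2}=\frac12\ip{\xi,H\xi}-\sum_{i\in A'}c^0_i\ip{v_i,\xi_{i,\bullet}}+\frac1\zeta\sum_{i\in A'}\big(\|\xi_{i,\bullet}\|-\ip{v_i,\xi_{i,\bullet}}\big).
\]
The last sum is nonnegative. It vanishes exactly on the cone where $\xi_{i,\bullet}=b_iv_i^\top$ with $b_i\geq0$, and on this cone the first two terms are the objective of $(K^0,c^0)$. The minimum is at most $0$, so as $\zeta\to0$ the minimizers stay bounded and the last sum is $O(\zeta)$. Every limit point thus lies in the cone and minimizes the first two terms there.

Let $b^0$ and $z^0$ be the coefficients and violations of $(K^0,c^0)$ on $A'$. We have shown that $\beta(A')_{i,\bullet}/\zeta\to b^0_iv_i^\top$. Since $S=C-H\beta$, it follows that
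\[
\|S_{i,\bullet}\|=1+\zeta z^0_i+o(\zeta)\quad(i\in I),\qquad\|S_{i,\bullet}\|=O(\zeta)\quad(i\notin I).
\]
There are finitely many sets $A'$, so all the claims hold for small $\zeta$.
\end{proof}

\section*{Annex B: Proof of Theorem \ref{thm:upper}}

Let $\beta^t$ be the iterate at the start of round $t$ and $\Acal_t$ its support. Put $\nu_t=\max_i\|S(\beta^t)_{i,\bullet}\|-\lambda>0$. The selected row of $\beta^t$ is zero, by (\ref{eq:kkt}). Optimizing that row alone shows that
\begin{equation}\label{eq:gain}
f(\beta^t)-f(\beta^{t+1})\geq\frac{\nu_t^2}{2\gamma}\,.
\end{equation}

Write $S=S(\beta^t)$ and $b_j=\|\beta^*_{j,\bullet}\|$. By (\ref{eq:kkt}), $\ip{S,\beta^t}=\lambda\sum_j\|\beta^t_{j,\bullet}\|$. Expanding the quadratic part of $f$ at $\beta^t$ therefore gives
\[
f(\beta^t)-f(\beta^*)=\sum_j\big(\ip{S_{j,\bullet},\beta^*_{j,\bullet}}-\lambda b_j\big)-\frac12\|\bar X(\beta^*-\beta^t)\|^2 .
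\]
The $j$-th term of the sum is at most $0$ if $j\in\Acal_t$, and at most $\nu_tb_j$ otherwise. The squared norm is at least $\mu\sum_{j\notin\Acal_t}b_j^2$. Hence
\begin{equation}\label{eq:gap}
f(\beta^t)-f(\beta^*)\leq\sum_jb_j\Big(\nu_t-\frac{\mu b_j}2\Big)_+ .
\end{equation}

Fix $x>0$. Apply (\ref{eq:gap}) at the first round with $\nu_t\leq x$, if there is one, and sum (\ref{eq:gain}) from that round on. This yields
\[
\frac1{2\gamma}\sum_{t:\,\nu_t\leq x}\nu_t^2\leq\sum_jb_j\Big(x-\frac{\mu b_j}2\Big)_+ .
\]
Multiply by $4\gamma x^{-3}$ and integrate over $x>0$. On the left, each round contributes $2\nu_t^2\int_{\nu_t}^\infty x^{-3}dx=1$. On the right, since $\int_y^\infty(x-y)x^{-3}dx=1/(2y)$, each $j$ with $b_j>0$ contributes $4\gamma/\mu$. This proves the general statement.

For the group fused Lasso, the eigenvalues of $G$ are at least $1/4$ by Lemma \ref{lem:design}(2). With uniform weights we may take $\gamma=n/4$ and $\mu=1/4$. With the default weights, $H_{i,i}=1$ and $d_i^2\geq4/n$, so we may take $\gamma=1$ and $\mu=1/n$. \qed

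\section*{Annex C: Proof of Theorem \ref{thm:best}}

Write $S^*=S(\beta^*)$, so that $S(\beta)=S^*+H(\beta^*-\beta)$. The case $k=0$ is immediate. If the support of $\beta^*$ is $\{h\}$, then
\[
\|S(0)_{i,\bullet}\|\leq\lambda+H_{i,h}\|\beta^*_{h,\bullet}\|,
\]
with equality at $i=h$. By Lemma \ref{lem:design}(4) the first round selects $h$, and the algorithm then stops.

Now let $p=1$ with the default weights. The function $w_i=\sqrt{i(n-i)/n}$ is strictly concave on $[0,n]$, and $w_i=1/d_i$ at every position. To a vector $\beta$ we associate $F=GD\beta$, extended by $F_0=F_n=0$. By Lemma \ref{lem:design},
\begin{equation}\label{eq:kink}
2F_i-F_{i-1}-F_{i+1}=d_i\beta_i,\qquad S(\beta)_i=S^*_i+\frac{F^*_i-F_i}{w_i},
\end{equation}
where $F^*$ corresponds to $\beta^*$. Put $s_i=\mathrm{sign}(\beta^*_i)$. Call a subset $\Acal$ of the support of $\beta^*$ \emph{good} if each $a\in\Acal$ has the following property: on the interval between the two neighbors of $a$ in $\Acal\cup\{0,n\}$, the function $s_aF^*$ has a strictly concave majorant that touches it at $a$. The empty set is good.

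Let $\Acal$ be good. Let $F$ be the piecewise affine interpolant of $F^*$ at $\Acal\cup\{0,n\}$, and $\beta$ the corresponding vector. The majorant shows that $s_aF^*_a$ lies strictly above the chord of $s_aF^*$ between the neighbors of $a$. Thus $s_a\beta_a>0$ for $a\in\Acal$. Also $S(\beta)_a=S^*_a=\lambda s_a$ by (\ref{eq:kink}). Hence $\beta=\beta(\Acal)$, and its support is all of $\Acal$.

Suppose $\beta\neq\beta^*$, and let $\nu=\max_i|F^*_i-F_i|/w_i>0$. Let $u$ be any maximizer and $s$ the sign of $F^*_u-F_u$. Then $u\notin\Acal$, and $s(F^*-F)\leq\nu w$ with equality at $u$. Therefore
\[
s\,d_u\beta^*_u\geq\nu(2w_u-w_{u-1}-w_{u+1})>0 .
\]
So $s_u=s$ and $|S(\beta)_u|=\lambda+\nu$. At positions that are not maximizers, $|S(\beta)_i|<\lambda+\nu$. The algorithm thus selects a maximizer $u$. The set $\Acal\cup\{u\}$ is good: $sF+\nu w$ is a suitable majorant for $u$, and the intervals of the other points can only shrink. By induction, each round adds a change-point of the solution and removes nothing. \qed

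\section*{Annex D: Proof of Theorem \ref{thm:two}}

Let $n\geq10^7$, and set
\[
p'=\min\big(p-1,\lfloor n/10^7\rfloor\big),\quad N=\Big\lfloor\sqrt{n/(10^7p')}\Big\rfloor\geq1,\quad\ell=5\cdot10^5Np',\quad\alpha=\frac{200}{\sqrt n}.
\]
Then $N\ell\leq n/20$ and $\alpha^2\leq1/2$. Consider the following layout.
\begin{itemize}
\item There is one anchor, $h=\lfloor n/2\rfloor$, for profile $1$.
\item The position $u=h+1$ has direction $\sqrt{1-1/n}\,e_1+n^{-1/2}e_p$.
\item For $r\in[1,p']$ and $t\in[1,3N]$, the position $\lceil n/4\rceil+(t-1)\ell+r$ is a \emph{decoy of profile $r$}. Its direction is $(-1)^t\sqrt{1-\alpha^2}\,e_r+\alpha e_p$.
\end{itemize}
The set $J$ consists of $u$ and the decoys. The decoys are distinct and lie between $n/4$ and $h-\ell$. The weights $d_a$, $a\in J$, are within a factor $2$ of each other.

Write $K_{a,a'}=d_ad_{a'}\hat K_{a,a'}$ and $\hat b_a=d_ab_a$. Take $c_a=d_a\hat c_a$, with $\hat c_a=1$ for decoys and $\hat c_u=1/8$. Then $z_a=d_a\hat z_a$, where $\hat z=\hat c-\hat K\hat b$. Let $Y$ be given by Lemma \ref{lem:reduction}.

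\emph{The solution.} By (\ref{eq:layout}), $\hat K_{u,u}\leq5/4$. For every decoy $a$,
\[
\hat K_{a,u}=\alpha n^{-1/2}G_{a,u}\geq200/16 .
\]
On $A=\{u\}$ we get $\hat b_u\geq1/10$, so $\hat z_a\leq1-200/160<0$ for every decoy. By Lemma \ref{lem:reduction}, $\beta(\{h,u\})$ satisfies (\ref{eq:kkt}) at all positions. The solution therefore has exactly the two change-points $h$ and $u$.

\emph{The run.} Let $A$ be a set of fewer than $Np'$ decoys, let $b=b(A)$, and put $m=\sum_a\hat b_a$. The optimality conditions and Lemma \ref{lem:design}(2), applied to each of the profiles $1,\ldots,p'$, give
\[
m=\hat b^\top\hat K\hat b\geq(1-\alpha^2)\frac\ell4\|\hat b\|^2\geq\frac{\ell\,m^2}{24Np'} .
\]
Thus $m\leq24Np'/\ell$. For a decoy $a$, the contribution of profile $p$ to $(\hat K\hat b)_a$ is at most $\alpha^2(n/4)m<1/2$.

Split the decoys of each profile into $N$ consecutive triples. Some triple $a_1<a_2<a_3$, of profile $r$ say, is disjoint from $A$. The function $i\mapsto\sum_{a\in A}G^{R_r}_{i,a}v_{a,r}\hat b_a$ is affine on $[a_1,a_3]$. The three positions are equally spaced and their $r$-th components alternate in sign. So profile $r$ contributes nothing to $\hat z_{a_1}+2\hat z_{a_2}+\hat z_{a_3}$, and one of the three decoys has $\hat z_a\geq1/2$. On the other hand $\hat z_u\leq1/8$, because $\hat K_{a,u}\geq0$ for all decoys.

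Some decoy therefore has a violation that is positive and strictly larger than that of $u$. By Lemma \ref{lem:reduction} and induction, the first round adds $h$ and each of the next $Np'$ rounds adds a decoy. Finally, $Np'\geq\frac12\sqrt{np'/10^7}$ and $p'\geq\min(p,n)/(2\cdot10^7)$. \qed

\section*{Annex E: Proof of Theorem \ref{thm:main}}

We first build a quadratic program that behaves as a counter and tolerates small relative errors in its matrix. We then realize it by a layout, and finally choose the parameters.

\subsection*{E.1 A counter}

Fix $\eta=10^{-3}$ and integers $q_0,\ldots,q_L\geq2$. The indices are triples $a=(j,g,i)$. Here $j\in[0,L]$ is the \emph{level} and $i\in[1,q_j]$. We have $g=1$ if $j=0$, and $g\in[1,q_{j-1}-1]$ otherwise. The indices with given $(j,g)$ form a \emph{block}. Put
\[
\omega_0=1,\quad\omega_j=\frac{\eta\,\omega_{j-1}}{q_j},\qquad\phi_1=\frac43,\quad\phi_i=1\ \ (i>1).
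\]
To variables $b_{j,g,i}$ we associate
\[
m_{j,g,i}=\frac{8^j}{\omega_j}\,b_{j,g,i},\qquad M_{j,i}=\sum_gm_{j,g,i},\qquad\bar m_{j,g}=\frac1{q_j}\sum_i\phi_im_{j,g,i},
\]
where variables with indices out of range are zero. Define
\begin{equation}\label{eq:Q}
\begin{split}
Q(b)=\sum_{j=0}^L\omega_j\Big[&\sum_g\sum_{i=0}^{q_j}(m_{j,g,i+1}-m_{j,g,i})^2\\
&+\sum_{i=1}^{q_j}(M_{j,i}-\eta\bar m_{j+1,i})^2+2\sum_{i=1}^{q_j}(M_{j,i}+\eta\bar m_{j+1,i-1})^2\Big].
\end{split}
\end{equation}
The first family of squares will order the indices of a block. The second lets the $i$-th index of any block start block $i$ of the next level. The third lets it remove block $i-1$.

Write each square, with its coefficient, as $\ip{u,b}^2$. We call these vectors $u$ \emph{wires}, and say that $a$ \emph{lies on} $u$ if $u_a\neq0$. Let $\Gamma=64/\eta$ and $\Lambda_j=64^j/\omega_j=\prod_{t=1}^j\Gamma q_t$. For $a=(j,g,i)$ we have
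\begin{equation}\label{eq:diag}
\sum_uu_a^2=\Lambda_j\Big(5+\frac{3\eta\phi_i^2}{q_j}\mathbf 1_{j>0}\Big),
\end{equation}
which lies between $5\Lambda_j$ and $6\Lambda_j$. A positive definite matrix $K$ is \emph{admissible} if, for some $\theta>0$ and all $a,a'$,
\begin{equation}\label{eq:adm}
\Big|\frac{K_{a,a'}}\theta-\sum_uu_au_{a'}\Big|\leq\eta\sum_u|u_au_{a'}| .
\end{equation}

\begin{lemma}\label{lem:counter}
Let $K$ be admissible. There are a vector $c$ and sets $A_0=\emptyset,A_1,\ldots,A_P$, with $P\geq\prod_{j=0}^L(q_j-1)$, such that:
\begin{enumerate}
\item for $t<P$, the largest entry of $z(A_t)$ is positive and is attained at a single index $a_t$;
\item for $t<P$, the support of $b(A_t\cup\{a_t\})$ is $A_{t+1}$, and the other indices of $A_t\cup\{a_t\}$ have strictly negative violations;
\item $A_P$ is the level $0$, and $z_a(A_P)<0$ for all $a\notin A_P$.
\end{enumerate}
\end{lemma}

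\begin{proof}
Multiplying $K$ by a positive constant changes neither supports nor violations, so let $\theta=1$. For now, take $c_{0,1,i}=\phi_i$ and $c_a=0$ on the other levels. Adopt the convention $M_{-1,1}=1$, $M_{-1,2}=0$. If $K$ is exactly the matrix of $Q$, differentiating (\ref{eq:Q}) shows that $V_a=8^{-j}(c-Kb)_a$ equals
\begin{equation}\label{eq:V}
\begin{split}
&\phi_iM_{j-1,g}-2\phi_iM_{j-1,g+1}-3M_{j,i}-2m_{j,g,i}+m_{j,g,i-1}+m_{j,g,i+1}\\
&\qquad+\eta\bar m_{j+1,i}-2\eta\bar m_{j+1,i-1}-3\eta\phi_i\bar m_{j,g}\mathbf 1_{j>0}\,.
\end{split}
\end{equation}
No contributions of opposite signs were merged in (\ref{eq:V}). So for admissible $K$ and $b\geq0$, the number $V_a$ differs from (\ref{eq:V}) by at most $\eta$ times the sum of the absolute values of the nine terms.

\emph{States.} A \emph{state} is a sequence $s=(s_0,\ldots,s_t)$ with $-1\leq t\leq L$, $s_j\in[1,q_j]$, and $s_j<q_j$ for $j<t$. The value $t=-1$ gives the empty state. Put $s_{-1}=1$ and $s_{t+1}=0$, and define
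\[
A(s)=\{(j,s_{j-1},i):\ 0\leq j\leq t,\ 1\leq i\leq s_j\}.
\]
The blocks $(j,s_{j-1})$ with $0\leq j\leq t+1$ are called \emph{open}, when they exist. They exist for all $j\leq t$. The one with $j=t+1$ exists if and only if $s$ is empty, or $t<L$ and $s_t<q_t$.

\emph{Coefficients.} Choose numbers $y_{j,i}$ between $0.19$ and $0.35$ for $0\leq j\leq t$ and $1\leq i\leq s_j$, and set the other $y_{j,i}$ to zero. Define $b$, with support $A(s)$, by
\[
x_{-1}=1,\qquad m_{j,s_{j-1},i}=y_{j,i}\,x_{j-1},\qquad x_j=y_{j,s_j}\,x_{j-1}.
\]
Let $a=(j,g,i)$ be in an open block. Then $M_{j-1,g}=x_{j-1}$, $M_{j-1,g+1}=0$ and $M_{j,i}=m_{j,g,i}$. The absolute values of the first six terms of (\ref{eq:V}) sum to at most $(4/3+7\cdot0.35)x_{j-1}<4x_{j-1}$. We have $\bar m_{j,g}\leq x_{j-1}/2$, and every $\bar m_{j+1,g'}$ is at most $x_{j-1}/5$. So the absolute values of the last three terms sum to at most $3\eta x_{j-1}$. Hence
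\begin{equation}\label{eq:open}
\Big|\frac{V_a}{x_{j-1}}-\big(\phi_i-5y_{j,i}+y_{j,i-1}+y_{j,i+1}\big)\Big|\leq0.01 .
\end{equation}

Since $y_{j,0}=0$, we always have $1\leq\phi_i+y_{j,i-1}+y_{j,i+1}\leq1.7$. Consider the continuous map that replaces each $y_{j,i}$, for $a=(j,s_{j-1},i)\in A(s)$, by $y_{j,i}+V_a/(5x_{j-1})$. By (\ref{eq:open}) its values lie between $0.198$ and $0.342$. It therefore has a fixed point, by Brouwer's theorem. There $b$ is positive on $A(s)$ and $V$ vanishes on $A(s)$, so $b=b(A(s))$. From now on $b$ is this vector.

\emph{Violations in open blocks.} By (\ref{eq:open}),
\begin{equation}\label{eq:next}
1.18\leq\frac{V_a}{x_{j-1}}\leq1.36\quad\text{if }i=s_j+1,\qquad\frac{V_a}{x_{j-1}}\leq1.01\quad\text{if }i>s_j+1 .
\end{equation}

\emph{Violations in other blocks.} Suppose $(j,g)$ is not open. Then $j\geq1$ and all variables of the block vanish, so
\[
V_a\leq\phi_i\big[(1+\eta)M_{j-1,g}-2(1-\eta)M_{j-1,g+1}\big]+\big[(1+\eta)\eta\bar m_{j+1,i}-3(1-\eta)M_{j,i}\big].
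\]
The second bracket is at most $0$. Indeed, $\bar m_{j+1,i}\neq0$ forces $i=s_j$, and then $\bar m_{j+1,i}\leq x_j=M_{j,i}$. If $j\leq t+1$ and $g<s_{j-1}$, the first bracket is at most $(1.001\cdot0.35-0.999\cdot0.38)x_{j-2}<0$. In all other cases it is zero. Thus
\begin{equation}\label{eq:closed}
V_a\leq0,\quad\text{with strict inequality if }j\leq t+1\text{ and }g<s_{j-1}.
\end{equation}

\emph{Transitions.} Recall that $z_a=8^jV_a$. The quantity $8^jx_{j-1}$ grows by a factor of at least $8\cdot0.19>1.36/1.18$ from one level to the next. Suppose $s\neq(q_0)$. By (\ref{eq:next}) and (\ref{eq:closed}), the largest violation is positive and is attained at a single index $a$. It is the first missing index in the open block of largest level that is not contained in $A(s)$. There are three cases.
\begin{itemize}
\item There is an open block at level $t+1$. Then $A(s)\cup\{a\}=A(s^+)$ with $s^+=(s_0,\ldots,s_t,1)$.
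\item We have $t=L$ and $s_L<q_L$. Then $A(s)\cup\{a\}=A(s^+)$ with $s^+=(s_0,\ldots,s_{L-1},s_L+1)$.
\item We have $t\geq1$ and $s_t=q_t$. Then $a$ is at level $t-1$. Let $s^+=(s_0,\ldots,s_{t-2},s_{t-1}+1)$. The set $A(s)\cup\{a\}$ is the disjoint union of $A(s^+)$ and the block $(t,s_{t-1})$. By (\ref{eq:closed}) for $s^+$, this block has strictly negative violations at $b(A(s^+))$. Hence $b(A(s)\cup\{a\})=b(A(s^+))$.
\end{itemize}
In each case $s^+$ is the successor of $s$ in lexicographic order. Starting from the empty state, we therefore visit every state and end at $(q_0)$. There are at least $\prod_j(q_j-1)$ nonempty states.

This proves parts 1 and 2, and part 3 with a weak inequality. Finally, replace $c_a$ by $-\tau$ on the levels $j\geq1$. For small $\tau>0$ the finitely many strict inequalities in parts 1 and 2 persist. The vector $b(A_P)$ is unchanged, so the inequalities in part 3 become strict.
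\end{proof}

Suppose that a layout has an admissible matrix, its set $J$ being identified with the indices of the counter. Lemmas \ref{lem:reduction} and \ref{lem:counter} then give data on which Algorithm \ref{alg} adds the anchors, visits $R\cup A_1,\ldots,R\cup A_P$, and stops. It takes at least $\prod_j(q_j-1)$ rounds, and the solution has $|R|+q_0$ change-points.

\subsection*{E.2 From wires to profiles}

Let $\delta=10^{-4}$ and $1/\delta\leq\rho\leq2/\delta$. Suppose that the indices are placed at distinct multiples of $5$ within distance $\delta n/2$ of $n/2$. We identify each index with its position. Suppose also that each wire $u$ is given a profile $r_u\geq2$, an interval $[x_u,y_u]\subset[0,n]$ and a length $h_u$, such that:
\begin{enumerate}
\item[(W1)] If $a$ lies on $u$, then $a-x_u$ and $y_u-a$ are both within $\delta h_u$ of $h_u$.
\item[(W2)] If an index of level $j$ lies on $u$, then $h_u\geq12\rho\Lambda_j$.
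\item[(W3)] Wires with the same profile have disjoint intervals. All endpoints other than $0$ and $n$ are distinct, and are congruent to $2$ or $3$ modulo $5$.
\end{enumerate}
We define a layout as follows. The endpoints of the interval of $u$, other than $0$ and $n$, are anchors of profile $r_u$. If $a$ lies on $u$, set
\[
v_{a,r_u}=u_a\sqrt{2\rho/h_u}\,.
\]
The remaining components $v_{a,r}$ with $r\geq2$ are zero. By (\ref{eq:diag}) and (W2), the squares of these components sum to at most $1$. We \emph{pad} the index $a$: we choose $v_{a,1}$ so that $\|v_a\|=1$, and make $a-1$ and $a+1$ anchors of profile $1$.

The matrix of this layout is admissible. Indeed, (\ref{eq:layout}) and (W3) give
\[
K_{a,a'}=d_ad_{a'}\Big[\rho\sum_uu_au_{a'}\,\frac{2G^{R_{r_u}}_{a,a'}}{h_u}+\frac12v_{a,1}^2\mathbf 1_{a=a'}\Big].
\]
By (W1), the fraction in the sum is within $4\delta$ of $1$ whenever $u_au_{a'}\neq0$. The last term is at most $\delta\rho\sum_u|u_au_{a'}|$, by (\ref{eq:diag}). Let $d^2=1$ for uniform weights and $d^2=4/n$ for the default weights. Then $d_ad_{a'}/d^2$ is within $\delta$ of $1$. So (\ref{eq:adm}) holds with $\theta=\rho d^2$, and even with $7\delta$ in place of $\eta=10\delta$.

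We will choose intervals in two ways.

\emph{Global wires.} A wire may take a profile of its own, with interval $[0,n]$ and $h_u=n/2$. This satisfies (W1) and uses no anchor.

\emph{Banded wires.} Suppose a family of wires is split into batches of at most $W$ wires. Suppose the indices on the wires of batch $t$ are within $\ell$ of a point $o_t$, where the $o_t$ are multiples of $5$ in arithmetic progression with step $\pm\ell$, and $\ell\geq10W$. Fix an integer $E\geq2/\delta$ and $\chi\in\{2,3\}$. Give wire number $r\in[0,W-1]$ of batch $t$ the length $h_u=E\ell$ and the interval
\[
[\,o_t-E\ell+10r+\chi,\ \ o_t+E\ell+10r+5+\chi\,].
\]
The distances in (W1) are within $2\ell\leq\delta h_u$ of $h_u$. The endpoints are distinct, since the residue modulo $\ell$ determines $r$ and the side. Wires with the same $r$ and the same $t$ modulo $2E+1$ have disjoint intervals, and we give them the same profile. The family thus uses at most $W(2E+1)$ profiles in all, and at most $2W$ anchors per batch.

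\subsection*{E.3 Choice of the parameters}

If $k<2000/\delta$, part 1 of the theorem follows from Theorem \ref{thm:two}, and parts 2 and 3 do not apply for large $n$. So assume $k\geq2000/\delta$, and take
\[
q_0=N=\lfloor\delta k/1000\rfloor,\qquad q_1=2,\qquad q_2=\dots=q_L=q,
\]
with $L\geq2$ and $q\geq2$ chosen below. Then $N-1\geq\delta k/4000$, so the number of rounds will be at least
\begin{equation}\label{eq:rounds}
\frac{\delta k}{4000}\,(q-1)^{L-1}.
\end{equation}
Let $o$ be the least multiple of $5$ with $o\geq n/2$. In what follows $n$ is large.

\emph{Levels $0$ and $1$.} Place $(0,1,t)$ at $o+100t$, and $(1,t,i)$ at $o+100t+5i$. These positions are within $\delta n/2$ of $n/2$, because $k<n$.

Consider the wires of (\ref{eq:Q}) with $j=0$, together with those of the first family with $j=1$. They split into $N$ batches of at most $7$, with the indices of batch $t$ within $100$ of $o+100t$. We band them with step $100$, $\chi=2$ and $E=\Lambda_1/\delta$. Here $\Lambda_1=2\Gamma$ is an absolute constant. So (W2) holds for these wires, their intervals lie inside $[1,n-1]$, and they use a bounded number of profiles.

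The four remaining wires with $j=1$ are made global. So far we have at most $14N$ anchors for wires and $6N$ for padding. With the $N$ indices of level $0$, they account for at most $21N\leq k/2$ change-points.

\emph{Levels $j\geq2$.} Let $\ell=5\lfloor\delta n/(20L)\rfloor$. Place the indices of level $j$ at distinct multiples of $5$ in $[o-(j+1)\ell+1,\ o-j\ell]$. These positions are within $\delta n/2$ of $n/2$. Level $2$ has $q$ indices and each further level has fewer than $q^2$. In each case below these numbers are at most $\ell/5$, so there is room. For each $j\geq2$ there are at most $2q^2$ wires in (\ref{eq:Q}), and they involve only the levels $j$ and $j+1$.

\emph{Part 2.} Take $\rho=1/\delta$ and $L=1+\lceil3/\varepsilon\rceil$, and make all wires with $j\geq2$ global. Let $q$ be the largest integer for which $12\rho\Lambda_L\leq n/2$, where $\Lambda_L=2\Gamma^Lq^{L-1}$. Then (W2) holds. Also $q\leq n^{\varepsilon/3}$, and $(q-1)^{L-1}$ is at least $n$ times a positive constant depending on $\varepsilon$. The levels $j\geq2$ use at most $2Lq^2=o(n^\varepsilon)$ profiles, and at most as many anchors. So the layout fits in $p$ profiles and the solution has at most $k$ change-points. The claim follows from (\ref{eq:rounds}).

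\emph{Part 3.} Take $\rho=1/\delta$. Fix $q$, depending only on $\varepsilon$, such that $q-1\geq(\Gamma q)^{1-\varepsilon/3}$. Let $L$ be the largest integer with $(\Gamma q)^L\leq n^{1-\varepsilon/3}$, so that $L\leq\log n$.

Band the wires with $j\geq2$, taking one batch for each $j$, centered at $o-(j+1)\ell$, with $W=2q^2$, $\chi=3$ and $E=2/\delta$. Their length $E\ell$ is between $n/(3L)$ and $n/4$, so their intervals lie inside $[1,n-1]$. Since $\Lambda_L\leq n^{1-\varepsilon/3}$, (W2) holds for them and for the four global wires.

The total number of profiles is bounded in terms of $\varepsilon$. The levels $j\geq2$ use at most $6Lq^2$ anchors, which is at most $k/2$ if $C_\varepsilon\geq12q^2$. Finally,
\[
(q-1)^{L-1}\geq(\Gamma q)^{-2}\,n^{1-2\varepsilon/3},
\]
so (\ref{eq:rounds}) exceeds $kn^{1-\varepsilon}$ for large $n$.

\emph{Part 1.} Take $L=2$, so that $\Lambda_2=2\Gamma^2q$, and make the $3q+1$ wires with $j=2$ global. Let $q$ be the largest integer with $20\Lambda_2\leq\delta n$, and set $\rho=n/(20\Lambda_2)$. Then $1/\delta\leq\rho\leq2/\delta$, and fewer than $n$ profiles are used.

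Padding level $2$ would create too many anchors, and we avoid it as follows. Every wire that contains an index $a$ of level $2$ is global. By (\ref{eq:diag}),
\[
\sum_{r\geq2}v_{a,r}^2=\frac{4\rho}n\sum_uu_a^2=1+O(1/q).
\]
For these indices we set $v_{a,1}=0$, add no anchors, and rescale $v_a$ to unit length. Condition (W2) served only to make padding possible, so it is not needed at this level. The rescaling multiplies entries of $K$ by $1+O(1/q)$. This is absorbed by the margin between $7\delta$ and $\eta$, so $K$ is admissible. The solution has at most $21N\leq k$ change-points. Since $q-1$ is at least an absolute constant times $n$, (\ref{eq:rounds}) gives the claim. \qed

\medskip
In parts 2 and 3 we have $|R|\leq k$ and $|J|\leq3N+Lq^2\leq k$. By Lemma \ref{lem:reduction}(b), the variant without removals only adds positions of $R\cup J$, each at most once. This proves the last comment after Theorem \ref{thm:main}.

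\end{document}
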